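\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\In}{\mathcal{I}_n}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{Assumption}{Assumption}
\begin{document}

\begin{center}
{\Large\textbf{On slope estimation in a spatial semi-functional linear model without smoothness of the trend or mixing of the errors}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We estimate the functional slope of a spatial semi-functional linear model with derivatives, observed on a cube of $N$ sites of $\Z^d$. The trend and the errors need only be independent of the curves and have bounded mean square. The slope lies in a ball. The curves are stationary and centered, their projections have bounded kurtosis, and $\alpha_{1,\infty}(t)=O(t^{-\theta})$ for some $\theta>0$. Our estimator solves a convex program in the frequency domain. For geometrically decaying eigenvalues, its squared error in prediction norm is $O_p(\log N/N)$ if $\theta>d/2$ and $O_p((\log N)^{d/(2\theta)}/N)$ if $\theta<d/2$. Both rates are minimax. For every fixed design, with no trend and stationary errors of unknown spectrum, the value of the program equals the minimax risk up to a factor $10$. We find the worst-case order of this conditional risk for all $\theta>0$, under geometric or sufficiently fast polynomial decay of the eigenvalues. It is the order for independent data if and only if $\theta>d/2$.

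\section{Introduction}

\noindent Optimal rates in functional linear regression are known for independent data (see \cite{CKS,CY}). Mas and Pumo \cite{MP} added the derivative of the curve to the model. Bouka, Pambo Bello and Nkiet \cite{BPN}, whose paper is our starting point, studied a lattice version with a nonparametric trend. Let $G=L^2[0,1]$, and let $H$ be the Sobolev space of functions with one derivative in $G$, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. On the cube $\In=\{1,\dots,n\}^d$, with $N=n^d$ sites, their model is
\[
Y_\bi=\ip{\phi}{X_\bi}+\ip{\gamma}{X'_\bi}_G+r\Big(\frac{\bi}{n+1}\Big)+\epsilon_\bi .
\]
Differentiation is a bounded operator $\partial:H\to G$, so the data depend on $(\phi,\gamma)$ only through the slope $\Psi=\phi+\partial^*\gamma$. We therefore write
\begin{equation}\label{model}
Y_\bi=\ip{\Psi}{X_\bi}+g_\bi,\qquad g_\bi=r\Big(\frac{\bi}{n+1}\Big)+\epsilon_\bi,\qquad \bi\in\In .
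\end{equation}
Errors are measured in the prediction norm, $\|v\|_\Gamma^2=\ip{\Gamma v}{v}$, where $\Gamma=\E(X_{\mathbf 0}\otimes X_{\mathbf 0})$.

The available results restrict the dependence of the unobserved field $g$. In \cite{BPN} the eigenvalues of $\Gamma$ decay geometrically, and the field of curves and responses satisfies $\alpha_{1,\infty}(t)=O(t^{-\theta})$ with $\theta>2d$. The bound stated there for the squared error is never smaller than $N^{-1/2}\log N$. The results on prediction also use a H\"older trend and a known exponential error covariance. In \cite{BDN} there is no trend and the errors are mixing with $\theta>d$. The recent paper \cite{BNMN} assumes $\theta>8d$ and a summable error covariance. For finitely many regressors in a time series, frequency domain weighting gives root-$N$ estimators when the error spectral density is regular enough, even under long memory \cite{Han,RH,HR}. Spectrally sparse confounders are treated in \cite{SP}, and minimax rates for a scalar spatial effect with known spectra are given in \cite{Hu}.

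We ask how well $\Psi$ can be estimated when nothing is known about $g$ except a bound on its mean square and its independence of the curves. The trend may be discontinuous everywhere, and the errors need not be stationary or mixing. We assume that the curves are stationary and that their projections have bounded kurtosis. Under the geometric decay assumed in \cite{BPN}, we prove that the rate $1/N$ is then attainable in probability, up to a power of $\log N$, for every mixing exponent $\theta>0$ of the curves. We find the optimal power for all $\theta\ne d/2$. The rate for independent data is attained exactly as soon as $\theta>d/2$, and this also holds for sufficiently fast polynomial decay. Least squares, by contrast, can lose a power of $N$ whenever $\theta<d$.

The threshold $d/2$ comes from the functional nature of the covariate. Among $k$ principal directions, $\alpha$-mixing allows about $k\,\alpha_{1,\infty}(t)^2$ random directions to vary slowly over distances $t$. In such a direction an unfavourable error field multiplies the variance by $t^d$. The main part of the proof shows that nothing worse can happen.

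Least favourable noise spectra are classical in robust signal processing \cite{KP}. For known noise, the near optimality of linear estimators over an ellipsoid is proved in \cite{PWX}. Theorem \ref{th1} combines these two ideas. The main new results are Theorems \ref{th2} and \ref{th3}.

Section \ref{s2} defines the estimator and Section \ref{s3} states the assumptions and the results. Section \ref{s4} discusses their scope. The proofs are in Section \ref{s5}.

\section{Estimation}\label{s2}

\noindent For a family $a=(a_\bi)$ of numbers or vectors, put $\widehat a(\omega)=\sum_\bi a_\bi e^{\sqrt{-1}\,\bi\cdot\omega}$. The torus of frequencies $\omega$ has total measure one, and Hilbert norms are extended to complex vectors in the usual way.

Let $\Lambda\subset\In$ be a cube and let $H_\Lambda$ be the span of the $X_\bi$, $\bi\in\Lambda$. Put $\|v\|_\Lambda^2=|\Lambda|^{-1}\sum_{\bi\in\Lambda}\ip{v}{X_\bi}^2$. This is a norm on $H_\Lambda$, and it does not change when $v$ is projected on $H_\Lambda$. Given $R,\sigma>0$, define
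\begin{equation}\label{prog}
V_\Lambda=\min_{a\in(H_\Lambda)^\Lambda}\bigg\{\sup_{\|v\|\le R}\Big\|\sum_{\bi\in\Lambda}\ip{v}{X_\bi}a_\bi-v\Big\|_\Lambda^2+\sigma^2\sup_\omega\|\widehat a(\omega)\|_\Lambda^2\bigg\}.
\end{equation}
This is a finite dimensional convex program which involves only the curves. Its second term is the largest variance that a stationary error of variance $\sigma^2$ can produce. Take a measurable minimizer $a$, chosen by the same rule for all translates of $\Lambda$. Let $\widehat\Psi_\Lambda$ be the point of $\{v\in H_\Lambda:\|v\|\le R\}$ nearest to $\sum_\bi Y_\bi a_\bi$ in the norm $\|\cdot\|_\Lambda$.

To deal with a field $g$ that is not stationary, we place the cube at random, as in the Hunt--Stein argument. Let $\bz$ be uniform on $\{0,\dots,\lceil n/2\rceil\}^d$ and independent of everything else. Our estimator is
\[
\widehat\Psi=\widehat\Psi_{\bz+\mathcal I_{\lfloor n/2\rfloor}} .
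\]
It uses neither the mixing exponent nor the decay of the eigenvalues.

Finally, let $(\pi_\bi)_{\bi\in\In}$ be deterministic weights, for instance those of a local linear smoother. At a non-visited site $\bi_0$ with curve $X_{\bi_0}$ we predict by
\begin{equation}\label{pred}
\widehat Y_{\bi_0}=\ip{\widehat\Psi}{X_{\bi_0}}+\sum_{\bi\in\In}\pi_\bi\big(Y_\bi-\ip{\widehat\Psi}{X_\bi}\big).
\end{equation}

\section{Assumptions and results}\label{s3}

\noindent Fix $d\ge1$, positive constants $R,\sigma,A,\theta$, and $\kappa\ge3$. Put $\nu=\max\{1,d/(2\theta)\}$. Distances in $\Z^d$ are taken in the maximum norm.

\begin{Assumption}\label{a1}
$\|\Psi\|\le R$. The field $g$ is independent of the curves, and $N^{-1}\sum_{\bi\in\In}\E g_\bi^2\le\sigma^2$.
\end{Assumption}

\begin{Assumption}\label{a2}
$(X_\bi)_{\bi\in\Z^d}$ is strictly stationary and centered, and $\alpha_{1,\infty}(t)\le At^{-\theta}$ for $t\ge1$. Here $\alpha_{1,\infty}(t)$ is the supremum of $|\p(B\cap B')-\p(B)\p(B')|$ over $B\in\sigma(X_{\mathbf 0})$ and $B'\in\sigma(X_\bj:\|\bj\|\ge t)$.
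\end{Assumption}

\begin{Assumption}\label{a3}
$\E\ip{v}{X_{\mathbf 0}}^4\le\kappa\|v\|_\Gamma^4$ for all $v\in H$.
\end{Assumption}

\begin{Assumption}\label{a4}
The ordered eigenvalues of $\Gamma$ satisfy $\lambda_j\le\ell_j$. Either $\ell_j=Au^j$ with $0<u<1$ (geometric case), or $\ell_j=Aj^{-b}$ with $b>1+4\nu$ (polynomial case).
\end{Assumption}

\noindent Assumption \ref{a3} is usual in functional regression \cite{CY}. It replaces the boundedness of the curves assumed in \cite{BPN}, and neither condition implies the other. All $O_p$ bounds below are uniform over the models that satisfy the assumptions with given constants.

The first theorem holds for every design.

\begin{theorem}\label{th1}
Fix any curves $(X_\bi)_{\bi\in\Lambda}$ and let $r=0$. Let $\mathcal R_\Lambda=\inf_{\widetilde\Psi}\sup\E\|\widetilde\Psi-\Psi\|_\Lambda^2$. The infimum is over all estimators based on $(Y_\bi)_{\bi\in\Lambda}$. The supremum is over $\|\Psi\|\le R$ and all centered, second order stationary errors of variance at most $\sigma^2$. Then
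\[
V_\Lambda/10\le\mathcal R_\Lambda\le V_\Lambda,
\]
and the maximal risk of $\widehat\Psi_\Lambda$ is at most $V_\Lambda$. The lower bound already holds for one known Gaussian error law.
\end{theorem}

\noindent Thus $V_{\In}$ has the order of the minimax risk conditional on the curves. To describe this order, put
\[
D_\theta(k)=\begin{cases}k&\text{if }\theta>d/2,\\ k\log^2k&\text{if }\theta=d/2,\\ k^{d/(2\theta)}&\text{if }\theta<d/2.\end{cases}
\]
Let $k_N$ be the least $k\ge3$ with $\ell_k\le D_\theta(k)/N$, and let $\rho_N=D_\theta(k_N)/N$. Define $k_N^0$ and $\rho_N^0$ in the same way, with $k$ in place of $D_\theta(k)$. Then $\rho_N^0$ is the rate for independent data, and $\rho_N$ has the following order.
\[
\begin{array}{l|ccc}
&\theta>d/2&\theta=d/2&\theta<d/2\\ \hline
\rule{0pt}{4ex}\text{geometric}&\dfrac{\log N}{N}&\dfrac{\log N(\log\log N)^2}{N}&\dfrac{(\log N)^{d/(2\theta)}}{N}\\[2ex]
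\text{polynomial}&N^{-b/(b+1)}&(N^{-1}\log^2N)^{b/(b+1)}&N^{-2b\theta/(2b\theta+d)}
\end{array}
\]
We also use the absolute regularity coefficient
\[
\beta_{1,\infty}(t)=\E\sup_B\big|\p(X_{\mathbf 0}\in B\mid X_\bj,\ \|\bj\|\ge t)-\p(X_{\mathbf 0}\in B)\big| .
\]

\begin{theorem}\label{th2}
Under Assumptions \ref{a2}--\ref{a4} the following hold.
\begin{itemize}
\item[(i)] $V_{\In}=O_p(\rho_N)$.
\item[(ii)] If moreover $\beta_{1,\infty}(t)\le At^{-\theta}$, then $V_{\In}=O_p(\rho_N^0)$.
\item[(iii)] There is $c>0$ such that, for each large $n$, some field satisfying Assumptions \ref{a2}--\ref{a4} has $\p(V_{\In}\ge c\rho_N)\ge1/2$.
\end{itemize}
In particular, $V_{\In}=O_p(\rho^0_N)$ holds uniformly under Assumptions \ref{a2}--\ref{a4} if and only if $\theta>d/2$.
\end{theorem}

\noindent The next theorem allows any trend and any errors compatible with Assumption \ref{a1}. Its probabilities are unconditional.

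\begin{theorem}\label{th3}
Under Assumptions \ref{a1}--\ref{a4} the following hold.
\begin{itemize}
\item[(i)] $\|\widehat\Psi-\Psi\|_\Gamma^2=O_p(\rho_N)$. If $\beta_{1,\infty}(t)\le At^{-\theta}$, then $\rho_N$ may be replaced by $\rho_N^0$.
\item[(ii)] Put $\underline\rho_N=\rho_N^0$ if $\theta\ge d/2$. If $\theta<d/2$, put $\underline\rho_N=\rho_N$ in the geometric case and $\underline\rho_N=\max\{\rho^0_N,N^{-(b+1)/(b+1+\nu)}\}$ in the polynomial case. There is $c>0$ such that, for all large $n$,
\[
\inf_{\widetilde\Psi}\ \sup\ \p\big(\|\widetilde\Psi-\Psi\|_\Gamma^2\ge c\underline\rho_N\big)\ge1/7 .
\]
The infimum is over all estimators, possibly randomized, and the supremum is over the models satisfying the assumptions.
\end{itemize}
Hence $\widehat\Psi$ attains the minimax rate when $\theta>d/2$ and, in the geometric case, when $\theta<d/2$.
\end{theorem}

\begin{corollary}\label{cor}
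Let Assumptions \ref{a1}--\ref{a4} hold in the geometric case, and let $\sum_\bi|\pi_\bi|$ be bounded. Let $\widetilde Y_{\bi_0}$ be the predictor (\ref{pred}) computed with the true slope. Then, for any deterministic sites $\bi_0=\bi_0(n)\in\Z^d$,
\[
(\widehat Y_{\bi_0}-\widetilde Y_{\bi_0})^2=O_p(\rho_N\log N).
\]
The same bound holds for the squared difference of the two trend terms in (\ref{pred}).
\end{corollary}

\noindent In this setting, estimating the functional part therefore leaves unchanged any nonparametric rate $N^{-a}$, $a<1$, for the squared error of the smoother. This holds for every $\theta>0$, and at sites inside, next to or far from $\In$.

\begin{remark}\label{rem}\rm
Let $t=\lfloor N^{1/(d+\theta)}\rfloor$. Take a uniformly shifted grid of cells of side $t$, and mark the cells independently with probability $\min(A,1)t^{-\theta}$. The expected number of marked cells meeting $\In$ is of order one. Let $X_\bi=\ell_1^{1/2}x_\bi e_1$, where $\|e_1\|=1$ and the $x_\bi$ are independent fair signs, except that the sites of a marked cell share one sign. Assumptions \ref{a2}--\ref{a4} hold. For $g_\bi=\sigma\cos(i_1/t)$, least squares has squared error $(N^{-1}\sum x_\bi g_\bi)^2$. With probability bounded below, a marked cell makes this at least $c(t^d/N)^2\asymp N^{-2\theta/(d+\theta)}$. So least squares loses a power of $N$ when $\theta<d$.

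Now set $x_\bi=0$ outside the marked cells. With probability bounded below all observed curves vanish, and $\Psi=\pm Re_1$ cannot be distinguished. No estimator then beats $N^{-\theta/(d+\theta)}$. So Assumption \ref{a3} cannot be replaced by boundedness of the curves.
\end{remark}

\section{Discussion}\label{s4}

\noindent For the slope, conditions on the observed curves can take the place of smoothness and mixing conditions on the unobserved field. Stationarity of the curves turns an arbitrary $g$ into a stationary one. Their mixing spreads their Fourier transform widely enough that no error spectrum can hide them. Independence between $g$ and the curves is essential to this argument.

The asymptotic bounds hold in probability, and the estimator uses $R$ and $\sigma$. The worst-case order of the conditional risk is determined in all the cases considered. The unconditional minimax rate is not determined in two of them. For geometric decay with $\theta=d/2$, our bounds differ by $(\log\log N)^2$. For polynomial decay with $\theta\le d/2$, we only know that the rate lies between $\underline\rho_N$ and $\rho_N$. We have not tried to optimize the condition $b>1+4\nu$.

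\section{Proofs of the results}\label{s5}

\noindent The letters $c,C$ denote positive constants that depend only on the constants of the assumptions. We write $|\cdot|$ for Euclidean norms, and $\|\cdot\|_q$ for the norms of $\ell^q(\Z^d)$ and of $L^q$ on the torus.

\subsection{Technical lemmas}

\noindent The first lemma is due to Dehling and Philipp \cite{DP}. Its constant does not depend on the dimension.

\begin{lemma}\label{l1}
Let $U,U'$ be bounded random elements of a separable Hilbert space. Suppose that they are measurable with respect to $\sigma$-fields $\mathcal F,\mathcal F'$ with strong mixing coefficient $\alpha$. Then
\[
|\E\ip{U}{U'}-\ip{\E U}{\E U'}|\le10\,\alpha\,\operatorname{ess\,sup}\|U\|\,\operatorname{ess\,sup}\|U'\| .
\]
Consequently $\E\|\E(U\mid\mathcal F')-\E U\|\le10\,\alpha\operatorname{ess\,sup}\|U\|$.
\end{lemma}

\begin{lemma}\label{l2}
Let Assumption \ref{a2} hold and put $\varepsilon_N=N^{-1/(1+2\nu)}$. Let $F$ take values in a separable Hilbert space, and let $\overline F$ be the average of $F(X_\bi)-\E F(X_\bi)$ over $N$ sites. If $\|F\|\le1$, then $\E\|\overline F\|\le C\varepsilon_N$. If $\E\|F(X_{\mathbf 0})\|^2\le1$, then $\E\|\overline F\|\le C\varepsilon_N^{1/2}$.
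\end{lemma}

\noindent\textit{Proof.} We use a telescoping argument of the kind found in \cite{De}. Assumption \ref{a2} holds with exponent $\theta'=d/(2\nu)<d$. Let $\|F\|\le1$ and put $U_\bi=F(X_\bi)-\E F(X_\bi)$, $S=\sum_\bi U_\bi$ and $S_{\bi,t}=\sum_{\|\bj-\bi\|\ge t}U_\bj$. For an integer $T\ge1$, the map $\Phi(x)=x/\max(\|x\|,T^d)$ is $T^{-d}$-Lipschitz and has norm at most one. Moreover $\|S\|\le T^d+\sum_\bi\ip{U_\bi}{\Phi(S)}$. Write
\[
\Phi(S)=\sum_{t=0}^{T-1}\big(\Phi(S_{\bi,t})-\Phi(S_{\bi,t+1})\big)+\Phi(S_{\bi,T}).
\]
The term of index $t$ has norm at most $C(1+t)^{d-1}T^{-d}$ and depends only on sites at distance at least $t$ from $\bi$. Lemma \ref{l1} gives $\E\|S\|\le T^d+CNT^{-\theta'}$. Take $T=\lceil N^{1/(d+\theta')}\rceil$. The second claim follows by truncating $F$ at norm $\varepsilon_N^{-1/2}$. \hfill$\square$

\begin{lemma}\label{l3}
Let $\xi=(\xi_1,\dots,\xi_q)$ be real martingale differences with $|\xi_l|\le B$, placed at $q$ distinct sites of $\Z^d$. Then
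\[
\p\big(\|\widehat\xi\|_4^2>6\|\xi\|_2^2+q\big)\le\exp\big(-\sqrt q/(4B^2)\big).
\]
\end{lemma}

\noindent\textit{Proof.} Following Marton's method \cite{Ma}, let $\mathbb Q$ be the law of $\xi$ conditional on this event, whose probability is $\delta>0$. Put $m_l=\E_{\mathbb Q}(\xi_l\mid\xi_1,\dots,\xi_{l-1})$ and $\xi'=\xi-m$. Pinsker's inequality and the chain rule for relative entropy give $\E_{\mathbb Q}\|m\|_2^2\le2B^2\log(1/\delta)$. Also $\|\widehat m\|_4^2\le\|\widehat m\|_\infty\|m\|_2\le\sqrt q\,\|m\|_2^2$.

The second derivative of $s\mapsto\|f+sf'\|_4^2$ is at most $6\|f'\|_4^2$. Expanding at each step of the $\mathbb Q$-martingale gives $\E_{\mathbb Q}\|\widehat{\xi'}\|_4^2\le3\E_{\mathbb Q}\|\xi'\|_2^2\le3\E_{\mathbb Q}\|\xi\|_2^2$. Hence
\[
6\E_{\mathbb Q}\|\xi\|_2^2+q\le\E_{\mathbb Q}\|\widehat\xi\|_4^2\le6\E_{\mathbb Q}\|\xi\|_2^2+4B^2\sqrt q\,\log(1/\delta).\qquad\square
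\]

\noindent The last lemma is a finite form of Arveson's interpolation theorem for nest algebras \cite{Ar}. We include a proof.

\begin{lemma}\label{l4}
Let $x:\R^p\to\ell^2$ be linear. Let $0=E_{-1}\le\dots\le E_{\bar s}$ and $0=P_{-1}\le\dots\le P_{\bar s}=I$ be orthogonal projections of $\ell^2$ and of $\R^p$, with $P_s\le x^*E_sx$ for all $s$. Then there is a contraction $L:\ell^2\to\R^p$ such that $Lx=I$, $L=LE_{\bar s}$ and $P_{s-1}L(E_s-E_{s-1})=0$ for $0\le s\le\bar s$.
\end{lemma}

\noindent\textit{Proof.} Put $\Delta_s=(x^*E_sx-P_s)^{1/2}$. For each $v$, the pairs
\[
\big(\Delta_{s-1}v,\ (E_s-E_{s-1})xv\big)\quad\text{and}\quad\big(\Delta_sv,\ (P_s-P_{s-1})v\big)
\]
have the same norm. Let $\mathcal T_s$ be the linear isometry that maps the first to the second, extended by zero on the orthogonal complement. For $y\in\ell^2$ define $z_{-1}=0$, $(z_s,o_s)=\mathcal T_s(z_{s-1},(E_s-E_{s-1})y)$ and $Ly=\sum_so_s$.

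The vector $o_s$ lies in the range of $P_s-P_{s-1}$, so $|Ly|^2=\sum_s|o_s|^2\le\|y\|_2^2$. If $y=xv$, induction gives $z_s=\Delta_sv$ and $o_s=(P_s-P_{s-1})v$, so $Ly=v$. If $E_{s-1}y=0$, then $o_0=\dots=o_{s-1}=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{th1}}

\noindent We may assume $\Psi\in H_\Lambda$. If the errors have spectral measure $F$, then
\[
\E\Big\|\sum_\bi Y_\bi a_\bi-\Psi\Big\|_\Lambda^2=\Big\|\sum_\bi\ip{\Psi}{X_\bi}a_\bi-\Psi\Big\|_\Lambda^2+\int\|\widehat a\|_\Lambda^2\,dF .
\]
For the minimizer this is at most $V_\Lambda$. Projection on a convex set containing $\Psi$ does not increase the loss, which proves the upper bound.

Let $\mathcal L(a;\Sigma,F)$ be the mean of the right side when $\Psi$ is random and centered, with covariance $\Sigma$. Let $(\Sigma,F)$ range over the compact convex set on which $\tr\Sigma\le R^2$ and $F$ is symmetric with mass $\sigma^2$. The maximum of $\mathcal L$ over this set is the objective of (\ref{prog}). The function $\mathcal L$ is convex in $a$, and affine and continuous in $(\Sigma,F)$. By Sion's minimax theorem, some pair satisfies $\inf_a\mathcal L=V_\Lambda$.

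Replace $F$ by $0.99F+0.01\sigma^2d\omega$. Then $\inf_a\mathcal L\ge0.99V_\Lambda$, and Gaussian errors with this spectrum have an invertible covariance matrix. Write $\Sigma=\sum_jf_j\otimes f_j$ with orthogonal $f_j\ne0$, and put $\Psi=\sum_jU_jf_j$. Let $J$ be the Fisher information matrix for $U$, which is constant. Let $W$ be the Gram matrix of the $f_j$ for $\|\cdot\|_\Lambda$. Then $\inf_a\mathcal L=\tr W(J+I)^{-1}$.

Now give the $U_j$ independent priors with density $\cos^2(\pi u/2)$ on $[-1,1]$. This density has Fisher information $\pi^2$, and $\|\Psi\|^2\le\tr\Sigma\le R^2$. Any estimator may be projected on the span of the $f_j$ for $\|\cdot\|_\Lambda$. By the van Trees inequality \cite{VT}, the mean squared error matrix of an estimator of $U$ is at least $(J+\pi^2I)^{-1}$. The Bayes risk is therefore at least $0.99V_\Lambda/\pi^2\ge V_\Lambda/10$. \hfill$\square$

\subsection{Proof of Theorem \ref{th2}}

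\noindent\textbf{Proof of (i).} Write $\Lambda=\In$ and $k=k_N$. By Assumption \ref{a4},
\begin{equation}\label{size}
k\to\infty,\qquad k^{2+4\nu}=o(N),\qquad\sum_{j>k}\ell_j\le Ck\ell_k .
\end{equation}
In particular $k^2\varepsilon_N\to0$. Let $e_1,\dots,e_p$ be the eigenvectors of $\Gamma$ with $\lambda_j\ge\ell_k$, so that $p\le k$. Put $Z_\bi=(\lambda_j^{-1/2}\ip{e_j}{X_\bi})_{j\le p}$. If $p=0$, the choice $a=0$ and event (a) below suffice. We assume $p\ge1$.

Let $m=\lfloor n/3\rfloor$, $Q=\{m+1,\dots,2m\}^d$ and $M=m^d$. The taper
\[
w=M^{-1}\,\mathbf 1_{\{1,\dots,2m\}^d}*\mathbf 1_{\{0,\dots,m-1\}^d}
\]
takes values in $[0,1]$, equals one on $Q$ and vanishes outside $\Lambda$. By the Cauchy--Schwarz inequality, $\|\widehat w\|_1\le2^{d/2}$. For $v\in\R^p$ put $x_v=(w_\bi\,v\cdot Z_\bi)_\bi\in\ell^2(\Z^d)$.

Step 2 will fix a large $K\ge16\kappa$ and a small $\eta<1$, depending only on $d$ and $\kappa$. Put $h_\bi=Z_\bi\mathbf 1\{|Z_\bi|^2\le Kk\}$. Since $\p(|Z_\bi|^2>Kk)\le1/K$, we have $|\E h_\bi|\le K^{-1/2}$, and $\E(v\cdot h_\bi)^2\ge3/4$ for unit $v$.

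Let $D=K_1D_\theta(k)$ with $K_1\ge1$, and let $\bar s$ be the least integer with $2^{\bar sd}>D$. For $0\le s\le\bar s$, divide $Q$ into its $2^{sd}$ congruence classes modulo $2^s$, each ordered lexicographically. Let $\mathcal F^s_\bi$ be generated by the curves at the sites that precede $\bi$ in its class. Put
\[
\mu^s_\bi=\E(h_\bi\mid\mathcal F_\bi^s)-\E h_\bi,\qquad
\xi^{s,v}_\bi=v\cdot(h_\bi-\E h_\bi-\mu_\bi^s)\,\mathbf 1\{|v\cdot\mu_\bi^s|\le\sqrt\eta\},
\]
and $\xi^{s,v}_\bi=0$ outside $Q$. For unit $v$, these are martingale differences along each class, bounded by $2\sqrt{Kk}$. Let $\mathcal V$ be a $(1/k)$-net of the unit sphere of $\R^p$ with at most $(3k)^k$ points.

\medskip
\noindent\textit{Step 1: four events.} Consider the following events.
\begin{itemize}
\item[(a)] $\big|\|v\|_\Lambda^2-\|v\|_\Gamma^2\big|\le\frac14(\|v\|_\Gamma^2+\ell_k\|v\|^2)$ for all $v\in H$.
\item[(b)] $\sum_Q(v\cdot h_\bi)^2\ge M/2$ and $\sum_Q(v\cdot h_\bi)^4\le2\kappa M$ for all unit $v\in\R^p$.
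\item[(c)] $\|\widehat{\xi^{\mathcal C}}\|_4^2\le6\|\xi^{\mathcal C}\|_2^2+|\mathcal C|$ for all $s\le\bar s$, $v\in\mathcal V$ and classes $\mathcal C$ modulo $2^s$. Here $\xi^{\mathcal C}$ is the restriction of $\xi^{s,v}$ to $\mathcal C$.
\item[(d)] $M^{-1}\sum_Q|\mu_\bi^s|\le\eta\,(D2^{-sd})^{1/2}$ for all $s\le\bar s$.
\end{itemize}
Put $\widetilde X_\bi=(\Gamma+\ell_kI)^{-1/2}X_\bi$. By (\ref{size}), $\E\|\widetilde X_\bi\|^2\le Ck$. Assumption \ref{a3} and Minkowski's inequality then give $\E\|\widetilde X_\bi\|^4\le Ck^2$. Apply Lemma \ref{l2} to $\widetilde X_\bi^{\otimes2}$, $h_\bi^{\otimes2}$ and $h_\bi^{\otimes4}$ in Hilbert--Schmidt norm. It shows that (a) and (b) fail with probability $O(k\varepsilon_N^{1/2}+k^2\varepsilon_N)=o(1)$.

Each class has at least $cN/D$ sites. By Lemma \ref{l3}, (c) fails with probability at most
\[
CD(3k)^k\exp\big(-ck^{-1}\sqrt{N/D}\big).
\]
This tends to zero, because $N\ge k^{5+\nu}$ for large $n$ and $D\le K_1k^\nu\log^2k$.

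By Lemma \ref{l1}, $\E|\mu_\bi^s|\le C\sqrt k\,2^{-s\theta}$. By Markov's inequality, (d) fails with probability at most
\[
C\sqrt{k/D}\sum_{s=0}^{\bar s}2^{s(d/2-\theta)} .
\]
Since $2^{\bar sd}\le2^dD$, the upper limit of this bound is at most $CK_1^{-1/(2\nu)}$, in each of the three cases of the definition of $D_\theta$. It remains to prove that, on the four events and for large $n$,
\begin{equation}\label{goal}
V_\Lambda\le C(\ell_k+D/N).
\end{equation}

\noindent\textit{Step 2: few directions have a concentrated spectrum.} We claim that there is $c_1=c_1(d,\kappa)\in(0,1)$ with the following property.
\begin{itemize}
\item[$(*)$] If $s\le\bar s$ and $\Omega$ has measure $|\Omega|\le c_12^{-sd}$, then the quadratic form $v\mapsto\int_{\Omega^c}|\widehat{x_v}|^2$ on $\R^p$ has at most $D2^{-sd}$ eigenvalues smaller than $c_1N$.
\end{itemize}
By (a), $\|x_v\|_2^2\le2N|v|^2$. Let $U\subset\R^p$ be a subspace with $\dim U>D2^{-sd}$. The mean of $|v'\cdot\mu|$ over unit vectors $v'\in U$ is at most $|\mu|/\sqrt{\dim U}$. By (d), some unit $v'\in U$ therefore satisfies
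\begin{equation}\label{drift}
M^{-1}\sum_{\bi\in Q}|v'\cdot\mu_\bi^s|\le\eta .
\end{equation}
Choose $v\in\mathcal V$ with $|v-v'|\le1/k$ and write $\xi=\xi^{s,v}$. Since $|\mu^s_\bi|\le2\sqrt{Kk}$, the vector $v$ satisfies (\ref{drift}) with $2\eta$ when $n$ is large. So the indicator in the definition of $\xi$ vanishes at no more than $2\sqrt\eta M$ sites. By (b) and the Cauchy--Schwarz inequality,
\[
\sum_\bi\xi_\bi(x_v)_\bi\ge\frac M2-(2\sqrt\eta M)^{1/2}(2\kappa M)^{1/2}-(K^{-1/2}+\sqrt\eta)(2MN)^{1/2}\ge\frac M4 .
\]
The last inequality fixes $K$ and $\eta$, using $N\le4^dM$. We also have $\|\xi\|_2\le\|x_v\|_2+2\sqrt M\le C\sqrt N$. Hence (c) gives $\sum_{\mathcal C}\|\widehat{\xi^{\mathcal C}}\|_4^2\le CN$.

For $T>0$, split each $\widehat{\xi^{\mathcal C}}$ into its part on the set $\{|\widehat{\xi^{\mathcal C}}|\le T\|\widehat{\xi^{\mathcal C}}\|_4\}$ and the rest. The squared $L^2$ norm of the rest is at most $T^{-2}\|\widehat{\xi^{\mathcal C}}\|_4^2$. The modulus of $\widehat{\xi^{\mathcal C}}$ has period $2\pi2^{-s}$ in each variable. Both parts are therefore transforms of sequences supported on the coset $\mathcal C+2^s\Z^d$, and parts from different classes are orthogonal. Summing over the classes gives $\xi=\xi'+\xi''$ with
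\[
\|\widehat{\xi'}\|_\infty\le CT2^{sd/2}\sqrt N,\qquad\|\xi'\|_2\le C\sqrt N,\qquad\|\xi''\|_2\le C\sqrt N/T .
\]
By Parseval's identity,
\[
\frac M4\le\frac{CN}T+CT\,(2^{sd}|\Omega|)^{1/2}N+C\sqrt N\,\|\widehat{x_v}\mathbf 1_{\Omega^c}\|_2 .
\]
Take $T$ large and then $c_1$ small, so that the first two terms add up to at most $M/8$. Then $\|\widehat{x_v}\mathbf 1_{\Omega^c}\|_2\ge c\sqrt N$. Since $\|x_v-x_{v'}\|_2\le\sqrt{2N}/k$, we obtain $\int_{\Omega^c}|\widehat{x_{v'}}|^2\ge c_1N$, after decreasing $c_1$ if necessary. As $U$ was arbitrary, this proves $(*)$.

\medskip
\noindent\textit{Step 3: weights with a bounded spectrum.} Let $\mathcal W$ be the compact convex set of families $(W_\bi)_{\bi\in\Lambda}$ in $\R^p$ such that
\begin{equation}\label{W}
\sum_\bi W_\bi Z_\bi^{\top}=I,\qquad\Big|\sum_\bi y_\bi W_\bi\Big|^2\le\frac{\|y\|_2^2}{c_1N}\quad\text{for all real }y .
\end{equation}
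We show that some $W\in\mathcal W$ satisfies $\sup_\omega|\widehat W(\omega)|^2\le CD/N$. By the minimax theorem, it suffices to find, for each symmetric probability measure $F$, some $W\in\mathcal W$ with $\int|\widehat W|^2dF\le CD/N$.

The function $f(\omega)=2^{d/2}\int|\widehat w(\omega'-\omega)|\,dF(\omega')$ is even, and $\int f\le2^d$. Let $\tau_s$ be the least $\tau\ge0$ with $|\{f>\tau\}|\le c_12^{-sd}$. It is the value at $c_12^{-sd}$ of the decreasing rearrangement of $f$. Therefore
\begin{equation}\label{tau}
\sum_{s\ge0}2^{-sd}\tau_s\le C .
\end{equation}
Let $E_s$ be the orthogonal projection of real $\ell^2(\Z^d)$ that keeps the frequencies in $\{f\le\tau_s\}$. Let $xv=(c_1N)^{-1/2}x_v$, and let $U_s$ be the span of the eigenvectors of $x^*E_sx$ with eigenvalue less than one. By $(*)$, $\dim U_s\le D2^{-sd}$, and so $U_{\bar s}=\{0\}$.

Let $P_s$ be the orthogonal projection on $(U_s+\dots+U_{\bar s})^\perp$, and let $P_{-1}=0$. These projections increase to $I$ and satisfy $P_s\le x^*E_sx$. Moreover $\operatorname{rank}(I-P_{s-1})\le2^{d+1}D2^{-sd}$ for $0\le s\le\bar s$; for $s=0$ this uses $p\le D$.

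Take $L$ from Lemma \ref{l4}. Define $L_\bi\in\R^p$ by $(c_1N)^{-1/2}Ly=\sum_\bi y_\bi L_\bi$, and let $\widehat L$ be the transform of the family $(L_\bi)$. The squared Hilbert--Schmidt norm of a contraction is at most its rank. By (\ref{tau}),
\[
\int|\widehat L|^2f\le\frac1{c_1N}\sum_{s=0}^{\bar s}\tau_s\|L(E_s-E_{s-1})\|_{\mathcal{HS}}^2\le\frac{CD}N\sum_{s=0}^{\bar s}2^{-sd}\tau_s\le\frac{CD}N .
\]
The family $W_\bi=w_\bi L_\bi$ satisfies (\ref{W}). Since $\widehat W=\widehat w*\widehat L$, the Cauchy--Schwarz inequality gives $\int|\widehat W|^2dF\le\int|\widehat L|^2f$, as required.

\medskip
\noindent\textit{Step 4: conclusion.} In (\ref{prog}), take for $a_\bi$ the projection on $H_\Lambda$ of $\sum_{j\le p}\lambda_j^{-1/2}W_{\bi,j}e_j$. By (a), $\|\widehat a(\omega)\|_\Lambda^2\le2|\widehat W(\omega)|^2\le CD/N$. Let $\|v\|\le R$, and let $v^\perp$ be the component of $v$ orthogonal to $e_1,\dots,e_p$. By (a), $\|v^\perp\|_\Lambda^2\le2\ell_kR^2$. The two properties in (\ref{W}) give
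\[
\Big\|\sum_\bi\ip{v}{X_\bi}a_\bi-v\Big\|_\Lambda=\Big\|\sum_\bi\ip{v^\perp}{X_\bi}a_\bi-v^\perp\Big\|_\Lambda\le\big(1+\sqrt{2/c_1}\big)\|v^\perp\|_\Lambda .
\]
This proves (\ref{goal}), and hence (i).

\medskip
\noindent\textbf{Proof of (ii).} Take $k=k_N^0$, which also satisfies (\ref{size}). Fix $s_0$ and put $D=2^{s_0d}k$. The events (a)--(c) still have probability tending to one.

Let $b_\bi$ be the total variation norm of the difference between the conditional law of $X_\bi$ given $\mathcal F_\bi^{s_0}$ and its unconditional law. Then $\E b_\bi\le2A2^{-s_0\theta}$. For unit $v$, the Cauchy--Schwarz inequality gives
\[
|v\cdot\mu_\bi^{s_0}|^2\le b_\bi\big(\E((v\cdot h_\bi)^2\mid\mathcal F_\bi^{s_0})+1\big).
\]
The matrices $h_\bi h_\bi^\top-\E(h_\bi h_\bi^\top\mid\mathcal F_\bi^{s_0})$ are martingale differences in each class. Their average over $Q$ therefore has norm $O_p(k2^{s_0d/2}M^{-1/2})=o_p(1)$. Together with (a), this gives, with probability tending to one,
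\[
\sup_{|v|=1}M^{-1}\sum_Q|v\cdot\mu_\bi^{s_0}|\le C\Big(M^{-1}\sum_Qb_\bi\Big)^{1/2}.
\]
So, outside an event of probability at most $C2^{-s_0\theta}+o(1)$, every unit vector satisfies (\ref{drift}) at $s=s_0$. Step 2 then shows that there is no eigenvalue below $c_1N$ when $|\Omega|\le c_12^{-s_0d}$. This gives $(*)$ for $s\ge s_0$. For $s<s_0$ it is trivial, since $D2^{-sd}\ge p$. Steps 3 and 4 yield (\ref{goal}), which proves (ii).

\medskip
\noindent\textbf{Proof of (iii).} Let $k=k_N$. With a small constant $c_2$, choose integers $t$ and $q$ as follows.
\begin{itemize}
\item If $\theta>d/2$, take $t=1$ and $q=k$.
\item If $\theta<d/2$, take $t=\lfloor c_2k^{1/(2\theta)}\rfloor$ and $q=1$.
\item If $\theta=d/2$, draw $t$ uniformly among the powers of two with $k^{1/3}\le t^d\le k^{2/3}$, and take $q=\lfloor c_2kt^{-d}\log^2k\rfloor$.
\end{itemize}
For large $n$ we have $1\le t\le n$, $1\le q\le k$ and $qt^d\ge cD_\theta(k)$.

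Given $t$, let $\mathcal S$ be a uniform subset of $\{1,\dots,k\}$ of size $q$. Let $\zeta^0,\dots,\zeta^k$ be independent standard Gaussian white noises on $\Z^d$, independent of $(t,\mathcal S)$. Let $\chi$ be the indicator of $\{0,\dots,t-1\}^d$. For an orthonormal family $(e_j)$ in $H$, define
\[
X_\bi=\ell_k^{1/2}\sum_{j\le k}Z^j_\bi e_j,\qquad
Z^j=\begin{cases}\chi*\chi*\zeta^j/\|\chi*\chi\|_2&\text{if }j\in\mathcal S,\\ \zeta^j&\text{if }j\notin\mathcal S.\end{cases}
\]
This field is stationary. Given $(t,\mathcal S)$, the vector $Z_{\mathbf 0}=(Z^j_{\mathbf 0})_{j\le k}$ is standard Gaussian. So Assumptions \ref{a3} and \ref{a4} hold.

To check Assumption \ref{a2}, let $B\in\sigma(Z_{\mathbf 0})$ and $t'\ge1$. Condition on $(t,\mathcal S)$. If $t'>2t-2$, the sites at distance at least $t'$ are independent of $Z_{\mathbf 0}$. Otherwise they depend on it only through $Z_{\mathbf 0}^{\mathcal S}=(Z^j_{\mathbf 0})_{j\in\mathcal S}$. Let $\mathbf 1_B-\p(B)=\sum_{I\ne\emptyset}f_I$ be the Hoeffding decomposition in the coordinates of $Z_{\mathbf 0}$. Then
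\[
\E\big[(\p(B\mid t,\mathcal S,Z_{\mathbf 0}^{\mathcal S})-\p(B))^2\,\big|\,t\big]=\sum_{I\ne\emptyset}\p(I\subset\mathcal S\mid t)\,\E f_I^2\le q/k .
\]
Therefore $\alpha_{1,\infty}(t')\le\E\big[\sqrt{q/k}\,\mathbf 1\{2t-2\ge t'\}\big]$. In the three cases this is, respectively, zero, at most $(2c_2/t')^\theta$, and at most $C\sqrt{c_2}\,t'^{-d/2}$. For the last case we used that each value of $t$ has probability at most $C/\log k$. So Assumption \ref{a2} holds for small $c_2$.

Take $r=0$ and $\epsilon=\sigma t^{-d/2}\chi*\zeta^0$, which has variance $\sigma^2$. Write $\Psi_j=\ip{\Psi}{e_j}$. After subtracting the terms with $j\notin\mathcal S$, the response field is $t^{-d/2}\chi*\widetilde Y$, where
\[
\widetilde Y=\sum_{j\in\mathcal S}\Psi_j\widetilde Z^j+\sigma\zeta^0,\qquad\widetilde Z^j=\frac{\ell_k^{1/2}t^{d/2}\,\chi*\zeta^j}{\|\chi*\chi\|_2}.
\]
The observations involve at most $2^dN$ values of $\widetilde Y$. Let $J$ be the Fisher information matrix of these values for $(\Psi_j)_{j\in\mathcal S}$, given $t,\mathcal S,\zeta^1,\dots,\zeta^k$. Since $\|\chi*\chi\|_2^2\ge2^{-d}t^{3d}$, the variance of $\widetilde Z^j_\bi$ is at most $2^d\ell_kt^{-d}$. Hence
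\begin{equation}\label{info}
\E(J_{jj}\mid t,\mathcal S)\le CN\ell_kt^{-d}.
\end{equation}

Fix $t,\mathcal S,\zeta^1,\dots,\zeta^k$. Give the $\Psi_j$, $j\in\mathcal S$, independent $\mathcal N(0,R^2/q)$ priors, and set the other coordinates to zero. Since $\E\|\Psi\|^2=R^2$, the linear estimator that solves (\ref{prog}) has mean loss at most $V_\Lambda$. On the event (a), $\|v\|_\Lambda^2\ge\ell_k\|v\|^2/2$ on the span of $e_1,\dots,e_k$. Comparison with the Bayes estimator based on $\widetilde Y$ gives
\[
V_\Lambda\ge\frac{\ell_k}2\tr(J+qR^{-2}I)^{-1}\ge\frac{\ell_k\,q}{2(q^{-1}\tr J+qR^{-2})}.
\]
By (\ref{info}) and Markov's inequality, $V_\Lambda\ge c\min(qt^d/N,\ell_k)$ with probability at least $3/4-o(1)$. The minimality of $k_N$ gives $\ell_k\ge c\rho_N$. This proves (iii). \hfill$\square$

\subsection{Proof of Theorem \ref{th3}}

\noindent(i) Let $\Lambda_0=\mathcal I_{\lfloor n/2\rfloor}$ and $\Lambda=\bz+\Lambda_0$. By stationarity, the array $\mathcal X=(X_{\bz+\bi})_{\bi\in\Lambda_0}$ has the law of $(X_\bi)_{\bi\in\Lambda_0}$ and is independent of $(\bz,g)$. Index the weights $a$ by $\Lambda_0$. Both they and the norm $\|\cdot\|_\Lambda$ are functions of $\mathcal X$. Extend $g$ by zero outside $\In$. Each value of $\bz$ has probability at most $2^d/N$. By Parseval's identity and Assumption \ref{a1},
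\[
\E\Big(\Big\|\sum_\bi g_{\bz+\bi}a_\bi\Big\|_\Lambda^2\,\Big|\,\mathcal X\Big)\le\frac{2^d}N\sum_{\bj\in\Z^d}\E\Big(\Big\|\sum_\bi g_{\bj+\bi}a_\bi\Big\|_\Lambda^2\,\Big|\,\mathcal X\Big)\le2^d\sigma^2\sup_\omega\|\widehat a(\omega)\|_\Lambda^2 .
\]
Thus $\E(\|\widehat\Psi-\Psi\|_\Lambda^2\mid\mathcal X)\le2^{d+1}V_\Lambda$. Apply Theorem \ref{th2} to $\Lambda_0$, whose size is comparable with $N$. This gives the stated rates for $\|\widehat\Psi-\Psi\|_\Lambda^2$. On the event (a) for this cube, $\|v\|_\Gamma^2\le2\|v\|_\Lambda^2+\ell_k\|v\|^2$ for all $v$. Since $\|\widehat\Psi-\Psi\|\le2R$, (i) follows.

\medskip
\noindent(ii) We use the construction of Theorem \ref{th2}(iii) with non-random $(t,q)$. The errors are then Gaussian and independent of the curves. Let $k$ satisfy $kt^d\le CN\ell_k$. Let $\Psi_j=\pm\delta$, $j\le k$, with independent fair signs, where $\delta^2=c_3t^d/(N\ell_k)$. For small $c_3$ we have $\|\Psi\|\le R$.

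Fix $\mathcal S$ and $j\in\mathcal S$. Reveal $\zeta^1,\dots,\zeta^k$, the other signs and the values of $\widetilde Y$ involved in the observations. By (\ref{info}), the Kullback--Leibler divergence between the two remaining hypotheses is $2\delta^2\E(J_{jj}\mid\mathcal S)\le1/2$ for small $c_3$. By Pinsker's inequality, any estimator gets the sign of $\Psi_j$ wrong with probability at least $1/4$.

The number of wrong signs in $\mathcal S$ is at most $q$ and has mean at least $q/4$. It is therefore at least $q/8$ with probability at least $1/7$. In that case
\[
\|\widetilde\Psi-\Psi\|_\Gamma^2\ge\ell_k\delta^2q/8=c_3qt^d/(8N).
\]
The choice $t=1$, $q=k=k_N^0$ gives independent curves. It is admissible for every $\theta$ and yields $c\rho_N^0$. If $\theta<d/2$, we may also take $q=1$ and $t=\lfloor c_2k^{1/(2\theta)}\rfloor$, where $k$ is the largest integer with $k^{1+\nu}\le N\ell_k$. This yields $ck^\nu/N$. Its order is $(\log N)^\nu/N$ in the geometric case and $N^{-(b+1)/(b+1+\nu)}$ in the polynomial case. \hfill$\square$

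\subsection{Proof of Corollary \ref{cor}}

\noindent Let $v=\widehat\Psi-\Psi$ and $k=k_N\asymp\log N$. At every site $\bi$,
\[
|\ip{v}{X_\bi}|\le\big(\|v\|_\Gamma^2+\ell_k\|v\|^2\big)^{1/2}\,\|\widetilde X_\bi\|,
\]
with $\widetilde X_\bi$ as in Step 1. The first factor is $O_p(\rho_N^{1/2})$ by Theorem \ref{th3}. The variable $\|\widetilde X_{\bi_0}\|+\sum_\bi|\pi_\bi|\,\|\widetilde X_\bi\|$ has mean $O(\sqrt k)$. Both claims follow. \hfill$\square$

\end{document}
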